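\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cMr}{\mathcal{M}_{\mathrm{rev}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rkhs}{\mathscr{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
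\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Limits of nonparametric approximation]{Limits of the nonparametric
approximation\\of Markov operators from independent pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study what can be learned about a Markov transition operator from
independent pairs of consecutive states. We consider chains on the torus
$\T^d$, $d\ge2$, which preserve volume and almost surely move in each step. If a
quantity is invariant under volume-preserving homeomorphisms and some estimator
is consistent for it on all such chains, then Ulam's method converges to it
along every sequence of partitions with vanishing mesh. We also determine
exactly which spurious eigenvalues are unavoidable. Given any such chain, every
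estimator that detects the spectra of chains with smooth transition densities
produces, on some topological conjugate of the chain, all limit points that
Ulam's method can produce. For a reversible chain these fill the convex hull of
zero and the essential spectrum. For a chain that mixes exactly in $d$ steps
they can fill the disc of radius $\cos(\pi/(d+1))$. Finally, for reversible
chains on general state spaces, kernel extended dynamic mode decomposition
attains this worst case without any change of coordinates. This holds for every
bounded $L^2$-universal kernel and Tikhonov parameter $cn^{-\alpha}$,
$0<\alpha<1$. The operator norm convergence proved by Mollenhauer and Koltai
therefore does not lead to better spectral convergence than Galerkin methods
offer.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X$ and $Y$ be consecutive states of a stationary Markov chain on a space
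$E$, so that both have the same distribution $\mu$. The \emph{transition
operator} of the chain is the contraction on $L^2(\mu)$ given by
\[
  [Pf](x):=\Ex[f(Y)\mid X=x].
\]
We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$ and wish to
infer properties of $P$, above all its spectrum $\sigma(P)$.

The oldest approach is \emph{Ulam's method} \cite{Ulam}. One chooses a finite
partition $\cQ$ of $E$ and replaces $P$ with the Galerkin approximation
\[
  P_\cQ:=\Pi_\cQ P\,\Pi_\cQ ,
\]
where $\Pi_\cQ$ averages over the cells. On step functions, $P_\cQ$ acts by the
\emph{Ulam matrix} $(\Pr[Y\in B\mid X\in A])_{A,B\in\cQ}$, which is estimated by
counting transitions.

\subsection*{Scope of this work}
Mollenhauer and Koltai \cite{MK} restrict $P$ to a universal reproducing kernel
Hilbert space (RKHS) $\rkhs$. They show that kernel regression approximates $P$
in the operator norm from $\rkhs$ to $L^2(\mu)$, whether or not $P$ is compact.
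They regard this as an advantage over Galerkin methods. They also suggest
\cite[Section~8]{MK} that it could yield better spectral convergence for
\emph{kernel extended dynamic mode decomposition} (kernel EDMD) than for its
Galerkin counterpart.

We determine how far such an improvement can go, for kernel methods and for all
other estimators. Our lower bounds concern volume-preserving chains on $\T^d$,
$d\ge2$, with $\Pr[X=Y]=0$. They concern consistency, not rates. In this setting
the limit is set by Ulam's method. It computes every topological invariant that
can be estimated consistently on the whole class. Its spurious eigenvalues are
exactly those that cannot be avoided on all conjugates of a chain by an
estimator which detects the spectra of smooth chains. For reversible chains we
also compute the limit set of Tikhonov-regularized kernel EDMD, which turns out
to be the largest one that Ulam's method can have.

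\begin{example}[A chain with three spectral values]\label{ex:antipodal}
Let $X$ be uniform on $\T^2$. With probability $1/2$ put $Y=X+(1/2,0)$, and
otherwise draw $Y$ uniformly. This chain is reversible, Feller and uniformly
ergodic, and $\sigma(P)=\{-1/2,1/2,1\}$. The Ulam matrix of every dyadic grid has
exactly these eigenvalues. By Theorem~\ref{thm:kedmd}, the eigenvalues of kernel
EDMD with, say, a Mat\'ern kernel and Tikhonov parameter $n^{-1/2}$ almost surely
accumulate at every point of $[-1/2,1/2]$. By Theorem~\ref{thm:lower}, the same
happens to every estimator that detects the spectra of reversible chains with
smooth densities, after an arbitrarily small continuous change of coordinates.
\end{example}

\subsection*{Structure of this paper}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:main}
states the results. Section~\ref{sec:prelims} collects notation, cited theorems
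and assumptions. Section~\ref{sec:lower} proves the statements about arbitrary
estimators. Section~\ref{sec:ulam} computes the limit points of Ulam's method,
and Section~\ref{sec:kedmd} those of kernel EDMD. Section~\ref{sec:outlook} lists
open questions.

\section{Related work}\label{sec:related}

Kernel EDMD goes back to Williams, Rowley and Kevrekidis \cite{WRK}. Klus,
Schuster and Muandet \cite{KSM} related it to conditional mean embeddings.
Optimal regression rates for these embeddings are due to Li et al.\ \cite{LMMG}.
Kostic et al.\ \cite{KLNP} obtain minimax rates in the norm of \cite{MK}, as well
as eigenvalue bounds for compact self-adjoint $P$. They point out that a small
error in this norm does not exclude spurious eigenvalues. We treat noncompact $P$
and find the exact set of these eigenvalues in the reversible case.

For Galerkin methods, Korda and Mezi\'c \cite{KM} prove strong convergence and a
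weak form of spectral convergence. Galerkin approximations on suitably chosen
subspaces can pollute any point of the essential numerical range
\cite{Pokrzywa,Descloux,LS,BMT}. The weak compactness argument in our
Lemma~\ref{lem:compression}(i) comes from this literature. Those results concern
one family of methods, while Theorem~\ref{thm:lower} applies to arbitrary
measurable functions of the data.

The closest lower bounds for general algorithms are those of Colbrook, Mezi\'c
and Stepanenko \cite{CMS}. For certain classes of deterministic maps, they show
that every single-limit algorithm for the Koopman spectrum fails on some
adversarial member of the class. Our bound holds within each prescribed conjugacy
class, covers stochastic dynamics, and identifies the unavoidable limit points
exactly. The data models and hypotheses differ, so neither result contains the
other.

Topological criteria for consistent estimation start with Le~Cam and Schwartz
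\cite{LCS}. Dembo and Peres \cite{DP} show that hypotheses contained in disjoint
weakly $F_\sigma$ sets can be tested consistently. They prove the converse under
an integrability condition on densities and note that it fails in general. Boeken
et al.\ \cite{BSGM} obtain the converse without densities by restricting the
tests. Transition laws are often singular. Theorem~\ref{thm:criterion} gives the
converse for them without restricting the estimator, provided that the target is
invariant. Its sufficiency part adapts the argument of \cite{DP}. The question of
which invariants can be observed is modelled on Ornstein and Weiss \cite{OW}, who
answer it for finite-valued ergodic processes observed along a trajectory.

Lemma~\ref{lem:shuffle} is a variant of the conjugacy and approximation theorems
of Halmos \cite{Halmos} and Brown \cite{Brown}. Random rearrangement inside small
cells also underlies the hardness theorem of Shah and Peters \cite{SP}. The
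ingredient that lets us apply such approximations to discontinuous estimators is
the random diffeomorphism of Lemma~\ref{lem:mollifier}.

\section{Main results}\label{sec:main}

Except in Theorem~\ref{thm:kedmd}, let $E=\T^d$ with $d\ge2$, and let $\mu$ be
Lebesgue measure. We write $\cM$ for the set of transition operators of pairs
with
\[
  X\sim\mu,\qquad Y\sim\mu,\qquad \Pr[X=Y]=0,
\]
and $\cMr$ for the reversible, that is, self-adjoint ones. Both carry the weak
operator topology. Let $G$ be the group of $\mu$-preserving homeomorphisms of $E$
with the uniform topology. For $\tau\in G$, the \emph{conjugate} $\tau\cdot P$ is
the transition operator of $(\tau X,\tau Y)$. It describes the same chain in
other coordinates and is unitarily equivalent to $P$.

The \emph{mesh} of a partition is the largest diameter of a cell, and $\cD_k$ is
the partition into dyadic cubes of side $2^{-k}$, $k\ge1$. An \emph{estimator} is
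a sequence of Borel maps $T_n$ from $(E^2)^n$ to a separable metric space $M$. It
is \emph{consistent} for $\Phi\colon\cC\to M$ if $T_n\to\Phi(P)$ in probability
under every $P\in\cC$.

\begin{theorem}[Ulam's method computes every estimable invariant]\label{thm:ulam}
Let $\cC$ be $\cM$ or $\cMr$, and let $\Phi\colon\cC\to M$ satisfy
$\Phi(\tau\cdot P)=\Phi(P)$ for all $\tau\in G$ and $P\in\cC$. If $\Phi$ has a
consistent estimator, then
\begin{equation}\label{eq:ulamconv}
  \Phi(P_{\cQ_k})\to\Phi(P)
\end{equation}
for every $P\in\cC$ and every sequence of partitions with mesh tending to zero.

Conversely, suppose that \eqref{eq:ulamconv} holds on $\cC$ for $\cQ_k=\cD_k$ and
that each $\Phi(P_{\cD_k})$ is a continuous function of the Ulam matrix. Then
$\Phi$ has a consistent estimator.
\end{theorem}

The next result needs only invariance under smooth changes of coordinates. It
applies to arbitrary invariant classes, for instance classes of smooth maps or
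of diffusions.

\begin{theorem}[Transition counts suffice]\label{thm:criterion}
Let $\cC\subseteq\cM$ and $\Phi\colon\cC\to M$ be invariant under the $C^\infty$
diffeomorphisms in $G$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\Phi$ has a consistent estimator.
\item $\Phi$ is of Baire class one: preimages of open sets are $F_\sigma$ in
$\cC$.
\item For every sequence $k_n\to\infty$, there is an estimator which converges
almost surely to $\Phi(P)$ under every $P\in\cC$ and uses only the transition
counts between the cubes of $\cD_{k_n}$.
\end{enumerate}
\end{theorem}

For the spectrum we can say precisely what goes wrong. For sets $S_n\subset\C$,
let $\Lim S_n:=\bigcap_N\overline{\bigcup_{n\ge N}S_n}$ be the set of their limit
points along subsequences.

\begin{definition}\label{def:ulamspec}
The \emph{Ulam spectrum} $\cU(P)$ is the set of all limits of sequences
$z_k\in\sigma(P_{\cQ_k})$, where $(\cQ_k)$ is any sequence of partitions with mesh
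tending to zero.

A \emph{spectral estimator} is an estimator $(S_n)$ whose values are nonempty
compact subsets of $\C$, with the Hausdorff distance $d_H$. It is
\emph{sensitive on $\cC$} if $\dist(z,S_n)\to0$ in probability whenever
$P\in\cC$ has a $C^\infty$ transition density and $z\in\sigma(P)$.
\end{definition}

The set $\cU(P)$ is closed and contains $0$ and $1$. It is the same for all
conjugates of $P$, because homeomorphisms of $E$ are uniformly continuous.
Sensitivity only asks that no spectrum be missed in the smooth case.

\begin{theorem}[The unavoidable limit points]\label{thm:lower}
Let $\cC$ be $\cM$ or $\cMr$.
\begin{enumerate}[(a)]
\item Let $(S_n)$ be sensitive on $\cC$ and let $P\in\cC$. For a dense set of
$\tau\in G$, data drawn from $\tau\cdot P$ almost surely give
\[
  \Lim S_n\supseteq\cU(P).
\]
\item There is a sensitive estimator with $\Lim S_n\subseteq\cU(P)$ almost surely
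under every $P\in\cC$. One may take $0$ together with the eigenvalues of the
empirical Ulam matrix of $\cD_{k_n}$, where $k_n\to\infty$ and
$2^{dk_n}=o(\log n)$.
\end{enumerate}
\end{theorem}

For self-adjoint $P$ with essential spectrum $\sigma_e(P)$, put
\[
  \Lambda(P):=\sigma(P)\cup\conv\bigl(\sigma_e(P)\cup\{0\}\bigr).
\]

\begin{theorem}[The Ulam spectrum]\label{thm:sets}
\leavevmode
\begin{enumerate}[(a)]
\item If $P\in\cMr$, then $\cU(P)=\Lambda(P)$.
\item Let $X=(\xi_1,\dots,\xi_d)$ and $Y=(\xi_2,\dots,\xi_{d+1})$, where the
$\xi_j$ are independent and uniform on $\T$. Then $\sigma(P)=\{0,1\}$, whereas
\[
  \cU(P)=\{1\}\cup\Bigl\{z\in\C:|z|\le\cos\frac{\pi}{d+1}\Bigr\}.
\]
\item Let $Y=F(X)$, where $F$ is invertible, preserves $\mu$ and has a null set
of periodic points. Then $\cU(P)$ is the closed unit disc.
\end{enumerate}
\end{theorem}

The chain in (b) is a delay embedding of white noise. It is exactly in
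equilibrium after $d$ steps, yet its Ulam spectrum suggests a relaxation time of
order $d^2$. Combining (b) with Theorems~\ref{thm:lower} and~\ref{thm:ulam} gives
the following.

\begin{corollary}[Spurious slow modes]\label{cor:slow}
For every spectral estimator that is sensitive on $\cM$, there is a Feller chain
in $\cM$ with $P^df=\int f\,d\mu$ for all $f$, under which $\Lim S_n$ almost
surely contains the disc of radius $\cos(\pi/(d+1))$. Moreover, the spectral
radius of $P$ on mean-zero functions has no consistent estimator on $\cM$.
\end{corollary}

For kernel EDMD, no adversarial coordinates are needed. Let $\varphi$ be the
feature map of $\rkhs$, write $(f\otimes g)h=\ip{h}{g}f$, and put
\[
  \widehat C_{XX}=\frac1n\sum_{j=1}^n\varphi(X_j)\otimes\varphi(X_j),\qquad
  \widehat C_{XY}=\frac1n\sum_{j=1}^n\varphi(X_j)\otimes\varphi(Y_j).
\]
Kernel EDMD returns the spectrum of the estimate studied in \cite{MK},
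\[
  \widehat A_n:=(\widehat C_{XX}+\lambda_n\Id)^{-1}\widehat C_{XY}.
\]

\begin{theorem}[The limit set of kernel EDMD]\label{thm:kedmd}
Let Assumptions~\ref{ass:space}--\ref{ass:reg} hold: $E$ is a general state
space, the kernel is bounded and $L^2$-universal, and $\lambda_n=cn^{-\alpha}$
with $0<\alpha<1$. If $P$ is self-adjoint, then almost surely
\[
  \Lim\sigma(\widehat A_n)=\Lambda(P).
\]
In particular, there are no spurious limit points if and only if $\sigma_e(P)$ is
a (possibly degenerate) interval containing $0$.
\end{theorem}

\begin{remark}\label{rem:main}
We comment on the scope of these results.
\begin{enumerate}
\item Convergence in the norm of \cite{MK} does not by itself distinguish kernel
methods from Ulam's method. As the mesh vanishes, $P_\cQ\to P$ strongly. The
inclusion $\iota\colon\rkhs\to L^2(\mu)$ is compact, so
$\norm{(P_\cQ-P)\iota}\to0$ as well.
\item The condition $\Pr[X=Y]=0$ cannot be dropped from Theorem~\ref{thm:ulam}.
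The holding probability $\Pr[X=Y]$ is invariant and estimable, but it vanishes
for every $P_\cQ$. Theorem~\ref{thm:kedmd} does not need this condition, so it
covers Metropolis chains.
\item The cells of a partition may be arbitrary Borel sets. The conjugacy in
Theorem~\ref{thm:lower} depends on the estimator and need not be smooth.
\end{enumerate}
\end{remark}

\section{Preliminaries and assumptions}\label{sec:prelims}

\subsection{Markov operators and changes of coordinates}
We use the maximum metric on $\T^d$ and its powers. A \emph{partition} is a
finite family of disjoint Borel sets of positive measure whose union has full
measure. If the mesh tends to zero, then $\Pi_\cQ\to\Id$ strongly. Spectra are
taken in the complexification. Thus $\sigma(P_\cQ)$ consists of $0$ and the
eigenvalues of the Ulam matrix.

We identify $P$ with the law $\rho$ of $(X,Y)$ through
$\ip{f}{Pg}=\int f(x)g(y)\,d\rho$ for real $f,g$. Since the marginals are fixed,
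weak operator convergence is the same as weak convergence of laws. The laws with
both marginals $\mu$ form a compact metrizable space, on which the mass of the
diagonal is upper semicontinuous. Hence $\cM$ is a $G_\delta$ subset, and
therefore Polish. The subset $\cMr$ is closed in $\cM$. Closures of sets of
operators are always taken in $\cM$.

The group $G$ is Polish and acts continuously on $\cM$ and $\cMr$. An
\emph{automorphism} is a $\mu$-preserving Borel bijection between sets of full
measure. For an automorphism $s$, let $U_sf=f\circ s$. The operator of $(sX,sY)$
is $s\cdot P=U_s^*PU_s$. Automorphisms converge in measure if and only if the
unitaries $U_s$ converge strongly. This convergence is therefore preserved by
composition, and it implies convergence of $s\cdot P$.

Let $G_\delta$ be the set of $g\in G$ that move no point by more than $\delta$.
Since each $g$ acts continuously,
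\begin{equation}\label{eq:transitive}
  P'\in\overline{G_\delta\cdot P}\ \text{ and }\
  P''\in\overline{G_\varepsilon\cdot P'}
  \quad\Longrightarrow\quad P''\in\overline{G_{\delta+\varepsilon}\cdot P}.
\end{equation}

\subsection{Results from the literature}
We use the following theorems.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:lusin} For $d\ge2$, every volume-preserving automorphism of
$[0,1]^d$ is a limit in measure of volume-preserving homeomorphisms that fix the
boundary pointwise (Oxtoby and White; see \cite[Chapter~6]{AP}).
\item\label{f:baire} A pointwise limit of continuous real functions on a nonempty
Polish space has a point of continuity (Baire; see \cite[Section~24]{Kechris}).
\item\label{f:newburgh} If $\norm{B_n-B}\to0$ and $B$ is compact, then
$d_H(\sigma(B_n),\sigma(B))\to0$ \cite{Newburgh}.
\item\label{f:matrix} For $m\times m$ matrices $A$ and $B$ \cite{Elsner},
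\[
  d_H(\sigma(A),\sigma(B))\le(\norm A+\norm B)^{1-1/m}\norm{A-B}^{1/m}.
\]
If $A$ is Hermitian, then also
$d_H(\sigma(A),\sigma(B))\le(\log_2m+3)\norm{A-B}$ \cite{Kahan}.
\item\label{f:hdlh} A contraction $T$ on a complex Hilbert space with $T^d=0$
satisfies $|\ip{Tf}{f}|\le\cos(\pi/(d+1))\norm f^2$. The numerical range of the
$d\times d$ shift matrix is the whole closed disc of this radius \cite{HH}.
\item\label{f:oliveira} Let $w_1,\dots,w_n$ be i.i.d.\ in a separable Hilbert
space, with $\norm{w_1}\le R$ and $\norm{\Ex[w_1\otimes w_1]}\le1$. Then
\cite[Lemma~1 and the comment following it]{Oliveira}
\[
  \Pr\Bigl[\Bigl\|\frac1n\sum_{j}w_j\otimes w_j-\Ex[w_1\otimes w_1]\Bigr\|\ge t\Bigr]
  \le(2n)^2\exp\Bigl(-\frac{nt^2}{16R^2+8R^2t}\Bigr).
\]
\end{enumerate}

\subsection{Assumptions for kernel EDMD}
The following assumptions are used only in Theorem~\ref{thm:kedmd} and
Section~\ref{sec:kedmd}.

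\begin{assump}[State space]\label{ass:space}
$E$ is a second countable locally compact Hausdorff space, $X$ and $Y$ have the
same distribution $\mu$, and $L^2(\mu)$ is infinite-dimensional.
\end{assump}

\begin{assump}[Kernel]\label{ass:kernel}
$\rkhs$ is separable and dense in $L^2(\mu)$. Its feature map is measurable, and
$\kappa:=\sup_x\norm{\varphi(x)}_\rkhs<\infty$.
\end{assump}

\begin{assump}[Regularization]\label{ass:reg}
$\lambda_n=cn^{-\alpha}$ with $c>0$ and $0<\alpha<1$.
\end{assump}

\section{Lower bounds for arbitrary estimators}\label{sec:lower}

The proofs rest on two facts. Averaging over a random smooth change of
coordinates makes every statistic weakly continuous in $P$. At the same time,
the Ulam approximations of $P$ are weak limits of conjugates of $P$.

\subsection{Averaging over coordinates}

\begin{lemma}[A smoothing random diffeomorphism]\label{lem:mollifier}
There is a random $C^\infty$ diffeomorphism $\gamma\in G$, with
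$\Pr[\gamma\in G_\delta]>0$ for all $\delta>0$, which has the following property.
For every $n$ and every bounded Borel function $\psi$ on $E^{2n}$, the map
\[
  P\mapsto\Ex\,\psi(\gamma X_1,\gamma Y_1,\dots,\gamma X_n,\gamma Y_n)
\]
is continuous on $\cM$. Here the pairs are drawn from $P$, independently of
$\gamma$.
\end{lemma}

\begin{proof}
With independent standard normal variables $\omega_m,\omega_m'$, define
\[
  \phi(u)=\sum_{m\in\Z^{d-1}}e^{-|m|}
  \bigl(\omega_m\cos(2\pi m\cdot u)+\omega_m'\sin(2\pi m\cdot u)\bigr),
  \qquad u\in\T^{d-1}.
\]
Almost surely $\phi$ is smooth, and $\sup|\phi|<\delta$ has positive probability
for each $\delta>0$. Let $u=(u_1,\dots,u_N)$ consist of distinct points. The
Gaussian vector $(\phi(u_a))_{a\le N}$ is nondegenerate, because a nonzero measure
$\sum_ac_a\delta_{u_a}$ has a nonzero Fourier coefficient. Its covariance is
continuous in $u$. Its reduction modulo $1$ therefore has a density $q_u(t)$ on
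$\T^N$ which is jointly continuous in such $u$ and in $t$.

Let $x^{(i)}$ be the point $x\in E$ with its $i$th coordinate deleted. Using
independent copies of $\phi$, define the shears
\[
  s_i(x)=x+\phi_i(x^{(i)})e_i\quad(1\le i\le d),\qquad
  s_0(x)=x+\phi_0(x^{(2)})e_2.
\]
They are smooth diffeomorphisms that preserve $\mu$. Put
$\gamma'=s_d\circ\dots\circ s_1$ and $\gamma=\gamma'\circ s_0$. Then
$\Pr[\gamma\in G_\delta]>0$ for all $\delta>0$.

Let $N=2n$, and let maps of $E$ act on $E^N$ componentwise. Let
$\Omega\subset E^N$ be the open set of tuples $x=(x_1,\dots,x_N)$ whose second
coordinates $x_{a,2}$ are distinct. For $x\in\Omega$ the points $x_a^{(1)}$ are
distinct. Hence the first coordinates of the points $s_1x_a$ have a joint density
and are almost surely distinct. The later shears do not change them. Conditioning
on one shear after another shows that $\gamma'x$ has the density
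\[
  y\mapsto\prod_{i=1}^dq_{u^i}\bigl((y_{a,i}-x_{a,i})_{a\le N}\bigr),\qquad
  u^i_a=(y_{a,1},\dots,y_{a,i-1},x_{a,i+1},\dots,x_{a,d}).
\]
For each $y$ with distinct first coordinates, this expression is continuous in
$x\in\Omega$. By Scheff\'e's lemma, $\Psi'(x):=\Ex\,\psi(\gamma'x)$ is continuous
on $\Omega$.

Now let $x$ be any tuple of distinct points, and let $a\ne b$. If
$x_a^{(2)}\ne x_b^{(2)}$, then the second coordinates of $s_0x_a$ and $s_0x_b$
differ almost surely. If $x_a^{(2)}=x_b^{(2)}$, then the second coordinates differ
at the outset, and $s_0$ shifts them equally. Thus $s_0x\in\Omega$ almost surely.
By dominated convergence, the bounded Borel function
\[
  \Psi(x):=\Ex\,\psi(\gamma x)=\Ex\,\Psi'(s_0x)
\]
is continuous at every tuple of distinct points.

The map in the lemma is $\rho\mapsto\int\Psi\,d\rho^{\otimes n}$. For
$\rho\in\cM$ the $2n$ sample points are almost surely distinct, so $\Psi$ is
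continuous $\rho^{\otimes n}$-almost everywhere. If $\rho_j\to\rho$ weakly, then
$\rho_j^{\otimes n}\to\rho^{\otimes n}$ weakly, and the portmanteau theorem gives
convergence of the integrals.
\end{proof}

\subsection{Ulam approximations as limits of conjugates}

\begin{lemma}[Shuffling within cells]\label{lem:shuffle}
Let $P\in\cM$ and let $\cQ$ be a partition.
\begin{enumerate}[(a)]
\item There are automorphisms $s_j$ that preserve every cell of $\cQ$ and satisfy
$s_j\cdot P\to P_\cQ$.
\item If $\cQ$ has mesh at most $1/(2m)$ for an integer $m\ge2$, then
$P_\cQ\in\overline{G_{2^d/m}\cdot P}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Identify each cell with an interval by a measure isomorphism, and cut the
interval into $N$ equal pieces. Define a random automorphism $s$ by permuting the
pieces of each cell uniformly at random and applying a uniform cyclic shift inside
each piece. All these choices are independent.

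Let $(X',Y')$ be an independent copy of $(X,Y)$, with both independent of $s$. The
four points are almost surely distinct. They therefore lie in four different
pieces with probability tending to $1$ as $N\to\infty$. Fix four points for which
this holds. Their images under $s$ are distributed as independent uniform points
of the respective cells, conditioned to lie in different pieces. This conditioning
changes the law by at most $6/N$ in total variation.

For continuous $f,g$, put $J=\ip{f}{(s\cdot P)g}$ and
\[
  J_0=\ip{f}{P_\cQ g}=\Ex[\Pi_\cQ f(X)\,\Pi_\cQ g(Y)].
\]
The previous paragraph gives
\[
  \Ex J=\Ex[f(sX)g(sY)]\to J_0,\qquad
  \Ex J^2=\Ex[f(sX)g(sY)f(sX')g(sY')]\to J_0^2 .
\]
Countably many pairs $f,g$ generate the topology of $\cM$. Hence
$s\cdot P\to P_\cQ$ in probability, and suitable realizations of $s$ prove (a).

(b) Consider the $2^d$ grids of closed cubes of side $1/m$ that are offset by the
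vectors in $\{0,1/(2m)\}^d$. Each cell of $\cQ$ lies in a cube of at least one
grid. Assign it to one such grid. An automorphism $s$ that preserves the cells is
the composition of $2^d$ automorphisms, one for each grid. Each of them agrees
with $s$ on the cells assigned to its grid and with the identity elsewhere, so it
preserves every cube of that grid. Applying \ref{f:lusin} in each cube shows that
it is a limit in measure of elements of $G_{1/m}$. Thus
$s\cdot P\in\overline{G_{2^d/m}\cdot P}$, and (b) follows from (a).
\end{proof}

\begin{lemma}[Smooth limits of conjugates]\label{lem:smooth}
Let $P\in\cM$, let $\delta>0$, and let $O\subset\C$ be an open set that meets
$\cU(P)$. Then $\overline{G_\delta\cdot P}$ contains an operator with a $C^\infty$
transition density whose spectrum meets $O$.
\end{lemma}

\begin{proof}
By Definition~\ref{def:ulamspec} and Lemma~\ref{lem:shuffle}(b), there is a
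finite-rank operator $R=P_\cQ\in\overline{G_{\delta/2}\cdot P}$ whose spectrum
meets $O$.

Let $\chi$ be an even $C^\infty$ probability density that is positive exactly on
$(-\varepsilon,\varepsilon)$. Let $K_i$ be convolution with $\chi$ in the $i$th
coordinate. Composing the quantile function of $\chi$ with the tent map gives a
continuous $w\colon\T\to[-\varepsilon,\varepsilon]$ whose distribution has density
$\chi$. The shears
\[
  g_j(x)=x+w(jx_2)e_1,\qquad j=1,2,\dots,
\]
lie in $G_\varepsilon$. For the character $f(x)=e^{2\pi im\cdot x}$,
\[
  U_{g_j}f=f\,e^{2\pi im_1w(jx_2)}\rightharpoonup
  f\int e^{2\pi im_1t}\chi(t)\,dt=K_1f ,
\]
since rapidly oscillating periodic functions converge weakly to their mean. Hence
$U_{g_j}\to K_1$ weakly. As $R$ is compact, $RU_{g_j}\to RK_1$ strongly, and so
$g_j\cdot R=U_{g_j}^*RU_{g_j}\to K_1RK_1$ weakly.

The limit again has finite rank and a bounded density, so we can repeat the
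argument in the other coordinates. With $K=K_1\cdots K_d$,
\eqref{eq:transitive} gives $KRK\in\overline{G_{\delta/2+d\varepsilon}\cdot P}$.
The operator $KRK$ has a smooth density. It converges to $R$ in norm as
$\varepsilon\to0$, because $R$ is compact. By \ref{f:newburgh}, it has the required
properties for small $\varepsilon$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
(i)$\Rightarrow$(ii). Let $(T_n)$ be consistent, and let $u$ be a bounded
continuous real function on $M$. By Lemma~\ref{lem:mollifier}, the functions
\[
  h_n(P):=\Ex\,u\bigl(T_n(\gamma X_1,\gamma Y_1,\dots,\gamma X_n,\gamma Y_n)\bigr)
\]
are continuous. Given $\gamma$, the transformed pairs are an i.i.d.\ sample from
$\gamma\cdot P\in\cC$, and $\Phi(\gamma\cdot P)=\Phi(P)$. Consistency and dominated
convergence yield
\begin{equation}\label{eq:baire}
  u(\Phi(P))=\lim_{n\to\infty}h_n(P)\qquad\text{for all }P\in\cC .
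\end{equation}
For an open set $O\subsetneq M$, take $u=\min\{1,\dist(\cdot,M\setminus O)\}$. Then
\[
  \Phi^{-1}(O)=\bigcup_{m,N}\bigcap_{n\ge N}\{P\in\cC:h_n(P)\ge1/m\},
\]
which is $F_\sigma$ in $\cC$.

(ii)$\Rightarrow$(iii). Choose $1$-Lipschitz functions $u_j\colon E^2\to[-1,1]$
whose span is dense in $C(E^2)$. Weak convergence is metrized by
\[
  D(\rho,\rho')=\sum_{j\ge1}2^{-j}\Bigl|\int u_j\,d(\rho-\rho')\Bigr| .
\]
Let $\widehat\rho_n$ be the empirical law after each sample point has been moved
to the centre of its cube in $\cD_{k_n}$. It is a function of the counts. Apply
Hoeffding's inequality to $u_1,\dots,u_n$. By the Borel--Cantelli lemma, almost
surely for all large $n$,
\begin{equation}\label{eq:ball}
  D(\widehat\rho_n,\rho)\le\varepsilon_n:=2^{-k_n}+n^{-1/3}+2^{1-n}.
\end{equation}

By (ii) and the separability of $M$, for each $m$ we can cover $\cC$ by relatively
closed sets $F_{m,1},F_{m,2},\dots$ whose images under $\Phi$ have diameter at most
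$1/m$. Put $\cC_0=\{\rho'\in\cC:D(\widehat\rho_n,\rho')\le\varepsilon_n\}$. If
$\cC_0$ is empty, let $T_n$ take a fixed value. Otherwise define
$\cC_m=\cC_{m-1}\cap F_{m,j}$ recursively, where $j$ is the least index for which
this set is nonempty, and let $T_n$ be a point of $\Phi(\cC_n)$. The counts take
finitely many values, so $T_n$ is Borel.

Fix $\rho\in\cC$ and $m$. Let $j_l$ be the least index with $\rho\in F_{l,j_l}$.
The finitely many sets $F_{l,j}$ with $l\le m$ and $j<j_l$ have positive distance
from $\rho$. By \eqref{eq:ball}, for large $n$ the set $\cC_0$ contains $\rho$ and
misses all of them. By induction, $\rho\in\cC_l\subseteq F_{l,j_l}$ for $l\le m$.
Hence $T_n$ is eventually within $1/m$ of $\Phi(\rho)$.

The implication (iii)$\Rightarrow$(i) is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ulam}]
Fix $P\in\cC$. The orbit closure $Z=\overline{G\cdot P}\subseteq\cC$ is Polish, and
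$G$ acts on it by homeomorphisms. Define the invariant function
\[
  v(P')=\min\{1,\dist(\Phi(P'),\Phi(P))\},\qquad P'\in Z.
\]
By \eqref{eq:baire} and \ref{f:baire}, $v$ has a point of continuity. For each
$\varepsilon>0$, the set of points of $Z$ at which the oscillation of $v$ is less
than $\varepsilon$ is therefore nonempty. It is also open and invariant. It meets
the dense orbit $G\cdot P$, so it contains $P$. Thus $v$ is continuous at $P$. By
Lemma~\ref{lem:shuffle}(b), $P_{\cQ_k}\in Z$ for large $k$. Since
$P_{\cQ_k}\to P$, we obtain $v(P_{\cQ_k})\to0$, which is \eqref{eq:ulamconv}.

Under the hypotheses of the converse, $\Phi$ is the pointwise limit of the
continuous maps $P\mapsto\Phi(P_{\cD_k})$. It is therefore of Baire class one, and
Theorem~\ref{thm:criterion} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $O$ be an open disc with rational centre and radius that meets $\cU(P)$.
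For pairs drawn from $P'\in\cC$, define
\[
  h_n^O(P')=\Pr\bigl[S_n(\gamma X_1,\gamma Y_1,\dots,\gamma X_n,\gamma Y_n)
  \cap O\ne\emptyset\bigr].
\]
This function is continuous by Lemma~\ref{lem:mollifier}. Suppose that $P'$ has a
smooth density and that its spectrum meets $O$. The same is then true of
$\gamma\cdot P'$, since $\gamma$ is smooth. Sensitivity and dominated convergence
give $h_n^O(P')\to1$.

The sets
\[
  W_{O,N}=\{\tau\in G:h^O_n(\tau\cdot P)>1-2^{-N}\text{ for some }n\ge N\}
\]
are open. To see that they are dense, fix $\tau_0\in G$ and $\delta>0$. Since
$\cU(\tau_0\cdot P)=\cU(P)$, Lemma~\ref{lem:smooth} gives an operator
$P'\in\overline{G_\delta\cdot(\tau_0\cdot P)}\subseteq\cC$ with a smooth density
and spectrum meeting $O$. Choose $n\ge N$ with $h_n^O(P')>1-2^{-N}$. By
continuity, $g\tau_0\in W_{O,N}$ for some $g\in G_\delta$.

By the Baire category theorem, $W=\bigcap_{O,N}W_{O,N}$ is dense in $G$. Fix
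$\tau\in W$. Draw pairs from $\tau\cdot P$ and transform them all by the same
independent $\gamma$. For each $O$ there are indices $n_N\ge N$ such that
$S_{n_N}$ misses $O$ with probability less than $2^{-N}$. By the Borel--Cantelli
lemma, almost surely each of the countably many discs $O$ meets $S_n$ infinitely
often. This implies $\Lim S_n\supseteq\cU(P)$.

By Fubini's theorem, for almost every realization of $\gamma$ the inclusion holds
almost surely under $(\gamma\tau)\cdot P$. Such realizations exist in every
$G_\delta$. The resulting homeomorphisms $\gamma\tau$ are therefore dense in $G$.

(b) Let $m=2^{dk_n}$, and let $N_{AB}$ count the pairs in $A\times B$. The Ulam
matrix of $\cD_{k_n}$ and its empirical version are
\[
  R_n=(m\rho(A\times B))_{A,B},\qquad \widehat R_n=(mN_{AB}/n)_{A,B}.
\]
Put $S_n=\sigma(\widehat R_n)\cup\{0\}$. By Hoeffding's inequality and the
Borel--Cantelli lemma, almost surely $\norm{\widehat R_n-R_n}\le m^2n^{-1/3}\le1$
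for large $n$. Since $\norm{R_n}\le1$ and $m=o(\log n)$, \ref{f:matrix} gives
\[
  d_H\bigl(S_n,\sigma(P_{\cD_{k_n}})\bigr)\le3\,(m^2n^{-1/3})^{1/m}\to0 .
\]
Hence $\Lim S_n\subseteq\cU(P)$. If $P$ has a smooth density, then it is compact
and $P_{\cD_k}\to P$ in norm. Sensitivity follows from \ref{f:newburgh}.
\end{proof}

\section{The Ulam spectrum}\label{sec:ulam}

\subsection{Reversible chains}
The following lemma serves both Ulam's method and kernel EDMD.

\begin{lemma}[Compressions]\label{lem:compression}
Let $P$ be a self-adjoint contraction on an infinite-dimensional Hilbert space
$H$, and let $[a,b]=\conv(\sigma_e(P)\cup\{0\})$. Let $V_k$ be compact contractions
from Hilbert spaces into $H$ such that $Q_k:=V_kV_k^*\to\Id$ strongly. Put
$B_k=V_k^*PV_k$. Then the following hold.
\begin{enumerate}[(i)]
\item $\Lim\sigma(B_k)\subseteq\Lambda(P)$.
\item $\sigma(P)\subseteq\Lim\sigma(B_k)$.
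\item If $0<z<b$, the number of eigenvalues of $B_k$ above $z$, counted with
multiplicity, tends to infinity. If $a<z<0$, the same holds for eigenvalues below
$z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $z\ne0$ be a limit point. Along a subsequence there are unit vectors $v_k$
with $B_kv_k=z_kv_k$ and $z_k\to z$, such that $w_k:=V_kv_k$ converges weakly to
some $w$. From $Q_kPw_k=z_kw_k$ we get $Pw=zw$. If $w\ne0$, then
$z\in\sigma(P)$. Suppose that $w=0$. The positive part $(P-b)_+$ is compact, so
\[
  z_k=\ip{Pw_k}{w_k}\le b\norm{w_k}^2+o(1)\le b+o(1).
\]
In the same way $z_k\ge a-o(1)$. Hence $z\in[a,b]$.

(ii) For a unit vector $f$ and real $z$, we have $\norm{V_k^*f}\to1$ and
\[
  \norm{(B_k-z)V_k^*f}\le\norm{(PQ_k-z)f}\to\norm{(P-z)f}.
\]
Since $B_k$ is self-adjoint,
$\limsup_k\dist(z,\sigma(B_k))\le\norm{(P-z)f}$. For $z\in\sigma(P)$ the right
side can be made arbitrarily small.

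(iii) Let $0<z<z'<b$ and $j\ge1$. Since $b\in\sigma_e(P)$, there is a
$j$-dimensional subspace on which $\ip{Pf}{f}\ge z'\norm f^2$. For large $k$, all
unit vectors $f$ of this subspace satisfy
\[
  \ip{B_kV_k^*f}{V_k^*f}=\ip{PQ_kf}{Q_kf}>z\ge z\norm{V_k^*f}^2.
\]
In particular, $V_k^*$ is injective on the subspace. By the min--max principle,
$B_k$ has at least $j$ eigenvalues above $z$. For negative $z$, replace $P$ with
$-P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}(a)]
Lemma~\ref{lem:compression} with $V_k=\Pi_{\cQ_k}$ gives
$\sigma(P)\subseteq\cU(P)\subseteq\Lambda(P)$. Let $0<z<b$ and fix $k$. We find a
refinement of $\cD_k$ whose Ulam matrix has the eigenvalue $z$.

Let $m=2^{dk}$. By Lemma~\ref{lem:compression}(iii), there is $l>k$ such that the
$(m+1)$st largest eigenvalue of the Ulam matrix of $\cD_l$ exceeds $z$. Let $s$ be
an automorphism preserving the cubes of $\cD_k$. Then $s^{-1}\cD_l$ refines
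$\cD_k$, and the Ulam matrix of $P$ for $s^{-1}\cD_l$ equals that of $s\cdot P$ for
$\cD_l$. By Lemma~\ref{lem:shuffle}(a), this matrix can be made arbitrarily close
to the Ulam matrix of $P_{\cD_k}$ for $\cD_l$. The latter has rank at most $m$. All
these matrices are symmetric, so we can fix $s$ for which the $(m+1)$st largest
eigenvalue is less than $z$.

We now interpolate between the two partitions. As $\mu$ has no atoms, there are
increasing Borel sets $E_t$, $0\le t\le1$, with
\[
  \mu(E_t\cap A\cap s^{-1}B)=t\,\mu(A\cap s^{-1}B)\qquad(A,B\in\cD_l).
\]
The sets $A_t=(A\setminus E_t)\cup(s^{-1}A\cap E_t)$, $A\in\cD_l$, have equal
measure and form a refinement of $\cD_k$. Its Ulam matrix is symmetric and
continuous in $t$. By the intermediate value theorem, its $(m+1)$st largest
eigenvalue equals $z$ for some $t$.

Since $k$ was arbitrary, $(0,b)\subseteq\cU(P)$. Counting eigenvalues from below
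gives $(a,0)\subseteq\cU(P)$. As $\cU(P)$ is closed and contains $0$, it contains
$[a,b]$.
\end{proof}

\subsection{A chain that mixes in finitely many steps}

\begin{proof}[Proof of Theorem~\ref{thm:sets}(b)]
On mean-zero functions, $P$ is a contraction with $P^d=0$. Hence
$\sigma(P)=\{0,1\}$. An eigenvalue $z\notin\{0,1\}$ of $P_\cQ$ has a unit
eigenfunction $f=\Pi_\cQ f$ of mean zero, and $z=\ip{Pf}{f}$. By \ref{f:hdlh},
$|z|\le\cos(\pi/(d+1))$.

Conversely, let $|z|\le\cos(\pi/(d+1))$. By \ref{f:hdlh}, there is a unit vector
$c\in\C^d$ with $\sum_{j<d}c_j\overline{c_{j+1}}=z$. Fix $k$ and identify $\T$ with
$[0,1)$. The integer part and the fractional part of $2^k\xi_j$ are independent,
and the latter is uniform. There is therefore a Borel function
$\zeta\colon\T\to\C$, depending only on this fractional part, such that
$\zeta(\xi_j)$ is standard complex Gaussian. Put
\[
  Z(x)=\sum_{j=1}^dc_j\,\zeta(x_j),\qquad x\in E.
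\]
The pair $(Z(X),Z(Y))$ is independent of the pair of cubes of $\cD_k$ that contain
$X$ and $Y$. It is circularly symmetric Gaussian, with unit variances and
$\Ex[Z(Y)\overline{Z(X)}]=z$. Thus
\[
  Z(Y)=zZ(X)+\sqrt{1-|z|^2}\,Z'
\]
with a standard complex Gaussian $Z'$ independent of $Z(X)$.

Let $R$ be the transition operator of this pair. The identity function on $\C$ is
an eigenfunction of $R$ with eigenvalue $z$. Up to a rotation of $\C$, $R$ is the
Ornstein--Uhlenbeck operator of the plane with correlation $|z|<1$. Its singular
values are therefore $|z|^j$ with multiplicity $j+1$, $j\ge0$, so $R$ is compact.
Hence $R_{\mathcal B}\to R$ in norm along any increasing sequence of finite
partitions $\mathcal B$ that generates the Borel sets of $\C$. By
\ref{f:newburgh}, we can choose $\mathcal B$ with
$\dist(z,\sigma(R_{\mathcal B}))<1/k$.

Let $\cQ_k$ be the common refinement of $\cD_k$ and $Z^{-1}\mathcal B$. By
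independence, its Ulam matrix is the Kronecker product of the Ulam matrices of $P$
for $\cD_k$ and of $R$ for $\mathcal B$. The first factor has the eigenvalue $1$.
Hence $\sigma(R_{\mathcal B})\subseteq\sigma(P_{\cQ_k})$, and $z\in\cU(P)$.
\end{proof}

\subsection{Deterministic dynamics}

\begin{proof}[Proof of Theorem~\ref{thm:sets}(c)]
Every $P_\cQ$ is a contraction, so $\cU(P)$ lies in the closed unit disc. Fix $k$
and a cube $A\in\cD_k$. By Poincar\'e recurrence, $\mu(A\cap F^{-L}A)>0$ for
arbitrarily large $L\ge3$. Since almost no point is periodic, $A\cap F^{-L}A$
contains a set $B$ of positive measure for which the sets $F^jB$, $-1\le j\le L$,
are disjoint. After shrinking $B$, each of them lies in a single cube of $\cD_k$.

Let $0\le t\le1$. Choose functions $u,v\colon B\to\{-1,1\}$ of mean zero with
$\int_Buv\,d\mu=t\mu(B)$, and extend them by zero. Put $u_j=u\circ F^{-j}$ and
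$v_j=v\circ F^{-j}$. These functions are supported on $F^jB$ and satisfy
$Pu_j=u_{j-1}$ and $Pv_j=v_{j-1}$. Define
\[
  f_0=u_0+v_L,\qquad f_j=u_j\quad(1\le j<L).
\]
Let $\cQ$ consist of the sets $\{f_j=1\}$ and $\{f_j=-1\}$ for $0\le j<L$, the set
$F^{-1}B$, and those remainders of the dyadic cubes which have positive measure.
It refines $\cD_k$, because $B$ and $F^LB$ both lie in $A$. We have
\[
  \Pi_\cQ u_0=\tfrac12f_0,\qquad\Pi_\cQ u_{-1}=0,\qquad\Pi_\cQ v_{L-1}=tf_{L-1},
\]
and therefore
\[
  P_\cQ f_0=tf_{L-1},\qquad P_\cQ f_1=\tfrac12f_0,\qquad
  P_\cQ f_j=f_{j-1}\quad(2\le j<L).
\]
Every solution of $z^L=t/2$ is thus an eigenvalue of $P_\cQ$.

Given $0<r<1$, take $L$ large and $t=2r^L$. We obtain $L$ equally spaced
eigenvalues on the circle of radius $r$. Letting $k$ and $L$ grow shows that
$\cU(P)$ contains this circle. As $\cU(P)$ is closed, it is the closed unit disc.
\end{proof}

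\section{Application: kernel extended dynamic mode decomposition}\label{sec:kedmd}

Let Assumptions~\ref{ass:space}--\ref{ass:reg} hold, and let
$\iota\colon\rkhs\to L^2(\mu)$ be the inclusion. The expectations of the empirical
covariance operators are $C_{XX}=\iota^*\iota$ and $C_{XY}=\iota^*P\iota$. Put
\[
  D_n=(C_{XX}+\lambda_n\Id)^{-1/2},\qquad V_n=\iota D_n,\qquad
  B_n=V_n^*PV_n=D_nC_{XY}D_n .
\]
The $V_n$ are contractions whose squared Hilbert--Schmidt norm is at most
$\kappa^2/\lambda_n$. Since $\iota$ has dense range,
\[
  Q_n=V_nV_n^*=\iota\iota^*(\iota\iota^*+\lambda_n\Id)^{-1}\to\Id
  \quad\text{strongly}.
\]
The mechanism behind Theorem~\ref{thm:kedmd} is as follows. As $\lambda_n$
decreases, infinitely many eigenvalues travel from $0$ to the edge of the
essential spectrum. Their steps are too small to jump over a gap.

\begin{proof}[Proof of Theorem~\ref{thm:kedmd}]
\emph{Step 1: $\Lim\sigma(B_n)=\Lambda(P)$.} Each $\sigma(B_n)$ contains $0$. By
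Lemma~\ref{lem:compression}(i) and (ii), it remains to show that the points of
$(0,b)$ and $(a,0)$ are limit points. We treat $0<z<b$. The other case is the same
with $-P$ in place of $P$.

Let $\theta_j(n)$ be the $j$th largest positive eigenvalue of $B_n$, or $0$ if
there are fewer than $j$. The min--max principle gives
\[
  \theta_j(n)=\sup_{\substack{W\subset\rkhs\\\dim W=j}}\ \min_{f\in W\setminus\{0\}}
  \frac{\max\{\ip{f}{C_{XY}f}_\rkhs,0\}}{\ip{f}{(C_{XX}+\lambda_n\Id)f}_\rkhs}.
\]
Comparing denominators yields
\begin{equation}\label{eq:steps}
  \theta_j(n)\le\frac{\lambda_{n-1}}{\lambda_n}\,\theta_j(n-1).
\end{equation}
Fix $N$. Since $B_N$ is compact, $\theta_j(N)<z$ for some $j$. By
Lemma~\ref{lem:compression}(iii), there is a first $n>N$ with $\theta_j(n)\ge z$.
By \eqref{eq:steps},
\[
  z\le\theta_j(n)\le(1+1/N)^\alpha z .
\]
Letting $N\to\infty$ shows that $z$ is a limit point.

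\emph{Step 2: the sampling error.} Apply \ref{f:oliveira} to
\[
  w_j=2^{-1/2}\bigl(D_n\varphi(X_j),D_n\varphi(Y_j)\bigr)\in\rkhs\oplus\rkhs .
\]
Its hypotheses hold with $R^2=\kappa^2/\lambda_n$, since
\[
  \Ex\ip{w_1}{(f,g)}^2\le\norm{V_nf}^2+\norm{V_ng}^2\le\norm f^2+\norm g^2 .
\]
Take $t=n^{-\beta}$ with $\beta=(1-\alpha)/3$. The failure probability is at most
$4n^2e^{-c'n^\beta}$ for some $c'>0$, which is summable. Hence, almost surely, the
operators
\[
  \Delta_n=D_n(\widehat C_{XX}-C_{XX})D_n,\qquad
  \Delta_n'=D_n(\widehat C_{XY}-C_{XY})D_n
\]
have norm at most $2n^{-\beta}$ for large $n$. The estimate $\widehat A_n$ is
similar to
\[
  \widehat B_n:=D_n^{-1}\widehat A_nD_n=(\Id+\Delta_n)^{-1}(B_n+\Delta_n'),
\]
and therefore, almost surely,
\begin{equation}\label{eq:sampling}
  \norm{\widehat B_n-B_n}=O(n^{-\beta}).
\end{equation}

\emph{Step 3: comparison of the spectra.} The operator $\widehat B_n$ need not be
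normal, so we reduce to matrices and use Kahan's bound. Let $B_n'$ be the spectral
truncation of $B_n$ to its $n$ eigenvalues of largest modulus. The squared
Hilbert--Schmidt norm of $B_n$ is at most $\kappa^2/\lambda_n$. Hence
$\norm{B_n-B_n'}$ and $d_H(\sigma(B_n),\sigma(B_n'))$ are both at most
$\kappa(n\lambda_n)^{-1/2}=O(n^{-\beta})$.

The operators $\widehat B_n$, $\widehat B_n^*$ and $B_n'$ have rank at most $n$.
Their ranges and one further orthogonal unit vector span a subspace of dimension
at most $3n+1$. This subspace reduces $\widehat B_n$ and $B_n'$, and both vanish on
its complement. The two restrictions have the same spectra as the full operators.
By \ref{f:matrix} and \eqref{eq:sampling},
\[
  d_H\bigl(\sigma(\widehat A_n),\sigma(B_n)\bigr)=O(n^{-\beta}\log n)
  \quad\text{almost surely}.
\]
Together with Step~1, this gives $\Lim\sigma(\widehat A_n)=\Lambda(P)$.

Finally, $\Lambda(P)=\sigma(P)$ if and only if $[a,b]\subseteq\sigma(P)$. Since
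$\sigma_e(P)$ is nonempty and contains all nonisolated points of $\sigma(P)$, this
is equivalent to $\sigma_e(P)=[a,b]$.
\end{proof}

\begin{remark}[Nonreversible chains]
Step~2 does not use reversibility. Write $\iota=(\iota\iota^*)^{1/2}J$ with
$JJ^*=\Id$, so that $V_n=Q_n^{1/2}J$. If $P$ is compact, then $B_n\to J^*PJ$ in
norm, and $\sigma(J^*PJ)=\sigma(P)$. By \eqref{eq:sampling} and \ref{f:newburgh},
$d_H(\sigma(\widehat A_n),\sigma(P))\to0$ almost surely. Kernel EDMD on $\T^d$ is
therefore sensitive on $\cM$, and Theorem~\ref{thm:lower}(a) and
Corollary~\ref{cor:slow} apply to it.
\end{remark}

\section{Outlook}\label{sec:outlook}

The approximation theorem of \cite{MK} needs no regularity of $P$. In the setting
considered here, that generality gives kernel methods no advantage over transition
counts for the consistent estimation of invariants. An advantage has to come from
rates of convergence, or from assumptions that tie the chain to the given
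coordinates. We leave three questions open.
\begin{enumerate}[(i)]
\item Is there an operator-theoretic formula for $\cU(P)$ that covers all
nonreversible chains?
\item Independent trajectory segments of a fixed length greater than two also
carry direct information about powers of $P$. Our lower bounds do not cover such
data. What replaces $\cU(P)$ for them?
\item For which chains, and with which H\"older exponents, can the conjugacy in
Theorem~\ref{thm:lower} be chosen H\"older continuous?
\end{enumerate}

\end{document}
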